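# The Round Complexity of Zero-Sum Games with Small Equilibrium Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Large zero-sum games often have a Nash equilibrium (NE) of small support. Online Double Oracle aims to exploit this by converging at a rate governed by the support size $s$ instead of the game size $n$. We determine how far any method with the same full-information feedback can go in this direction. For large $n$ and $s\le n^{1/1000}$, every algorithm, even a randomised and centralised one, needs $\Omega(s\log n)$ rounds to reach exploitability $1/(400s^2)$ on games with a unique NE of support size $s$. The bound is tight: if the unique NE has complementarity margin $\gamma$, a randomised, computationally inefficient algorithm finds it exactly in $O(s\log(n/\gamma))$ rounds. Randomisation is essential. For $s=1$, with margin and accuracy of order $1/n$, deterministic algorithms need $\Omega(\sqrt n)$ rounds, whereas $O(\log n)$ randomised rounds suffice.

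## 1 Introduction

A two-player zero-sum game can have a huge number of pure strategies and yet use few of them at equilibrium. The Double Oracle (DO) method [9] is built on this observation. Dinh et al. [3] turned it into a learning dynamic, Online Double Oracle (ODO), whose exploitability after $T$ rounds of self-play is $O(\sqrt{k\log k/T})$. Here $k$ counts the pure strategies that a player has adopted. They argue from experiments that $k$ is linear in the support size $s$ of the NE, and they leave a theoretical bound open.

Such a bound would make the number of rounds independent of the game size $n$. This raises a question that goes beyond one algorithm: *how many rounds does it take to solve a game whose NE has support size $s$?*

We give three results, compared with earlier bounds in Table 1. **Firstly**, and mainly, each strategy in the support costs $\Omega(\log n)$ rounds, provided that $s$ is at most a small power of $n$ and the accuracy is of order $s^{-2}$. This holds although one round returns $2n$ exact real numbers and can probe every part of the game at once. **Secondly**, $O(s\log n)$ rounds suffice when the NE is unique and has an inverse-polynomial margin. **Thirdly**, no deterministic method attains that bound, even for a pure NE.

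**Table 1.** Rounds needed to reach exploitability $\epsilon$ in large $n\times n$ games. The margin $\gamma$ is defined in Section 3.

| Source | Algorithms | Games | Rounds |
|---|---|---|---|
| [5, 6] | deterministic | all | $\tilde\Theta(\epsilon^{-2/3})$ |
| [12] | randomised | all | $\tilde\Omega(\epsilon^{-2/3})$ |
| [11] | deterministic | all, $\epsilon$ a small constant | $\Theta(\log n)$ |
| **Theorem 1** | randomised | support $s\le n^{1/1000}$, $\epsilon\le\frac1{400s^2}$ | $\Omega(s\log n)$ |
| **Theorem 2** | randomised | unique NE, support $s$, $\epsilon=0$ | $O(s\log(n/\gamma))$ |
| **Theorem 3** | deterministic | $s=1$, $\epsilon=\gamma=\frac1{32m^2}$ | $\Omega(m\log\frac n{7m^2})$ |

## 2 Related Work

Zhang and Sandholm [13] showed that DO can be exponentially slow in succinctly described games, even when the NE is pure. Their bounds concern that particular method.

Bounds for arbitrary algorithms under ODO's feedback were initiated by Hadiji et al. [4]. The optimal exponent of $1/\epsilon$ is now known to be $2/3$ [5, 6, 12], but those lower bounds do not grow with $n$. The closest lower bound is due to Tsuchiya [11], who obtains $\Omega(\log n)$ for deterministic algorithms from a construction with a pure NE. Theorem 1 covers randomised algorithms and multiplies the bound by $s$. Theorem 3 adapts the telescoping constructions of [6, 11], including Tsuchiya's idea of keeping many coordinates equal to one.

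On the algorithmic side, Maiti et al. [8] solve games of support size $s$ with $O(ns^5\operatorname{polylog}n)$ entry queries. They lift the game to one played between supports and eliminate candidates at random; see also Dallant et al. [2]. Theorem 2 borrows that idea. It lifts to sparse mixed strategies, each of which can be tested in a single round.

Our proof of Theorem 1 also uses two standard tools: chains that must be uncovered link by link [7], and the behaviour of Gaussian matrices under adaptive products [10, 12].

## 3 Notations & Preliminaries

A game is a matrix $A\in[0,1]^{n\times n}$ of losses for the row player, with value $v$. The **exploitability** of a pair of mixed strategies is
$$\operatorname{gap}(\pi,c)=\max_j(A^\top\pi)_j-\min_i(Ac)_i .$$
An $\epsilon$-NE has exploitability at most $2\epsilon$.

**Feedback.** In round $t$, an algorithm chooses mixed strategies $(\pi_t,c_t)$ and observes $Ac_t$ and $A^\top\pi_t$. After $T$ rounds it outputs a pair $(\pi,c)$. Its choices may be any measurable functions of the past and, if it is randomised, of a random seed. ODO is such an algorithm, since it computes its best responses from the observed loss vectors.

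**Definition 1 (Small Support with a Margin).** The class $\mathcal G(n,s,\gamma)$ consists of the games that have a unique NE $(\pi^*,c^*)$, with both supports of size $s$, such that for all $i,j$
$$\pi^*_i+(Ac^*)_i-v\ge\gamma,\qquad c^*_j+v-(A^\top\pi^*)_j\ge\gamma .$$

In words, each pure strategy either has equilibrium probability at least $\gamma$ or is suboptimal by at least $\gamma$. Every game with a unique NE belongs to such a class for some $s$ and some $\gamma>0$ [1]. Algorithms are told $n$, $s$ and $\gamma$.

## 4 The Cost of a Small Support

We first build a game that hides one strategy. We then link $s$ such games so that they must be solved in sequence. Finally, we give the matching algorithm and consider deterministic methods.

### 4.1 Hiding a Single Strategy

**Lemma 1.** Let $B=2^{17}$. There is a constant $\kappa_0\in(0,1]$ with the following property. For every $L\ge1$ and $N=B^L$, there is a random pair $(S,\theta)$, with $S$ a skew-symmetric $N\times N$ matrix and $\theta$ uniform in $[N]$, such that:

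- (a) always $|S_{ij}|\le5/3$, and $S_{i\theta}\ge1/3$ for all $i\ne\theta$;
- (b) any randomised algorithm that sees at most $\kappa_0L$ adaptively chosen products $Sx$, $x\in\mathbb R^N$, outputs $\theta$ with probability at most $2^{-L}$.

*Proof sketch.* Strategies are leaves of a tree. Between two leaves, the one that follows the path to $\theta$ for longer wins. Bounded noise masks each level, and a potential function shows that a product uncovers only $O(1)$ levels on average. Appendix A.1 contains the proof.

### 4.2 Hiding the Whole Support

**Theorem 1 (Lower Bound).** There are absolute constants $\kappa>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $1\le s\le n^{1/1000}$. For every randomised algorithm with $T\le\kappa s\log n$ rounds, there is a game in $\mathcal G\big(n,s,\frac1{50s^2}\big)$ on which
$$\Pr\Big[\operatorname{gap}(\pi,c)\le\frac1{400s^2}\Big]\le\frac1{10}.$$

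Placing $s$ copies of Lemma 1 on a diagonal would not work, because one round queries all of them in parallel. We hide each copy among many empty blocks and let its solution point to the next copy.

**The hard game.** Put $K=N^4$ and $\tau=2^{-L/4}$. Draw independent pairs $(S_g,\theta_g)$, $g\in[s]$, from Lemma 1. Let $b_1=1$, and let $b_2,\dots,b_s$ be independent and uniform in $[K]$.

Pure strategies are triples $a=(g,b,i)\in[s]\times[K]\times[N]$. We call $g$ the *stage* of $a$, and we call the strategies $a_g=(g,b_g,\theta_g)$ *special*.

Let $\hat S_g$ be the $KN\times KN$ matrix with $S_g$ in diagonal block $b_g$ and zeros elsewhere. Define the *modules*
$$X_g=\hat S_g+\tau G_g\quad(g\le s),\qquad Y_g=e_{(b_g,\theta_g)}e_{b_{g+1}}^\top+\tau G'_g\in\mathbb R^{KN\times K}\quad(g<s),$$
where all entries of the $G_g,G'_g$ are independent standard Gaussians. The first summand of a module is its *signal*. For $a=(g,b,i)$ and $a'=(g',b',i')$, set
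$$H_{aa'}=\frac{\mathbb 1[g'=b'=1]}s+\begin{cases}2X_g\big((b,i),(b',i')\big)&g'=g,\\ (1-g/s)\,Y_g\big((b,i),b'\big)&g'=g+1,\\0&\text{otherwise.}\end{cases}$$
The game $A$ is given by
$$W=H-H^\top,\qquad \tilde A_{aa'}=\mathbb 1[g=g']+\tfrac1{16}W_{aa'},\qquad A_{aa'}=\tfrac14+\tfrac12\tilde A_{aa'} .$$
The link weights $1-g/s$ decrease only linearly. This keeps the margin polynomial in $1/s$ and independent of $n$.

**Lemma 2.** Suppose that all the Gaussian entries have absolute value at most $L$, and that $4\tau L\le1/(16s^2)$. Then $A\in\mathcal G\big(sKN,s,\frac1{50s^2}\big)$, and
$$\operatorname{gap}(\pi,c)\le\frac1{400s^2}\quad\Longrightarrow\quad\sum_{g\ge\lceil s/2\rceil}\pi_{a_g}\ge\frac14 .$$

A successful algorithm must therefore get halfway along the chain, and we show that each stage takes it $\Omega(L)$ rounds. Appendices A.2 and A.3 prove Lemma 2 and Theorem 1.

**Remark 1 (The Effective Strategy Set).** Take $s=1$. Any method that guarantees exploitability $O(\sqrt{k\log k/T})$ must have $k\log k=\Omega(\log n)$ on some game with a strict pure NE. This is consistent with the bounds of [3] in terms of $k$. It does show that no variant of ODO can keep that rate while bounding $k$ by a function of $s$.

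**Remark 2 (General Games).** Taking $s=\lfloor(400\epsilon)^{-1/2}\rfloor$ shows that randomised algorithms need $\Omega(\epsilon^{-1/2}\log n)$ rounds when $n^{-1/500}\le\epsilon\le1/400$. This exceeds the bound of [12] once $\log n\gg\epsilon^{-1/6}$.

### 4.3 A Matching Algorithm

Let $R=\lceil8s/\gamma^2\rceil$. A *candidate* is a pair $z=(\pi,c)$ of mixed strategies, each with exactly $s$ nonzero entries, all of which are multiples of $1/R$ and at least $\gamma/2$. Its *type* is its pair of supports. Define
$$F(z,z')=\pi^\top Ac'-\pi'^\top Ac=-F(z',z).$$
Playing $z'$ for one round reveals $F(z,z')$ for every $z$.

**Algorithm 1 (Pair Elimination).**

1. Start with all candidates alive.
2. While two living candidates have different types, draw an ordered pair of such candidates uniformly and play both. For each played $z'$, delete every $z$ whose type differs from that of $z'$ and for which $F(z,z')\ge0$.
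3. Read the $s$ rows and $s$ columns of the remaining type. Output a pair on those supports with zero exploitability.

**Theorem 2 (Upper Bound).** On every game in $\mathcal G(n,s,\gamma)$, with probability at least $1-\delta$, Algorithm 1 outputs the exact NE within $O(s\log(n/\gamma)+\log(1/\delta))$ rounds. For $s=1$, the bound is $O(\log(n/\delta))$ for every $\gamma>0$.

The proof is in Appendix B.1. The theorem counts rounds only: the algorithm is centralised and stores a number of candidates exponential in $s$.

**Corollary 1.** Let $n\ge n_0$, $s\le n^{1/1000}$, $\frac1n\le\gamma\le\frac1{50s^2}$ and $0\le\epsilon\le\frac1{400s^2}$. The number of rounds needed to reach exploitability at most $\epsilon$ on $\mathcal G(n,s,\gamma)$ with probability $2/3$ is $\Theta(s\log n)$.

### 4.4 Considering Deterministic Dynamics

ODO is deterministic once its initial strategies and tie-breaking rule are fixed. Such methods face a stronger barrier.

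**Theorem 3.** Let $m\ge1$ and $T\ge0$ be integers with $2T+1\le\frac m2\ln\frac n{7m^2}$, and let $\gamma=1/(32m^2)$. For every deterministic $T$-round algorithm, there is a game in $\mathcal G(n,1,\gamma)$ on which its output has exploitability at least $2\gamma$.

The proof is in Appendix B.2. Taking $m=\lfloor\sqrt{n/20}\rfloor$ gives a lower bound of $\Omega(\sqrt n)$ rounds on a class that Algorithm 1 solves in $O(\log n)$ rounds.

## 5 Conclusion

In the regime of Corollary 1, a game with equilibrium support $s$ takes $\Theta(s\log n)$ rounds to solve. The linear dependence on $s$ anticipated in [3] is therefore attainable and optimal. However, the factor $\log n$ cannot be removed, and the guarantee cannot in general be met without randomisation.

We have not optimised the constants or the exponent $1/1000$. It remains open to treat larger supports, and to match Theorem 2 with an efficient no-regret dynamic.

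# Supplementary Material

## A The Randomised Lower Bound

### A.1 Proof of Lemma 1

**Construction.** Identify $[N]$ with the words $[B]^L$, and draw $\theta$ uniformly. Write $u|j$ for the prefix of $u$ of length $j$, and $u\wedge w$ for the length of the longest common prefix. For $\ell\in[L]$ and $u,w\in[B]^\ell$, put
$$d(u,w)=\max\{1,\ell-u\wedge w\},\qquad h(u)=d(u,\theta|\ell),\qquad h(u,w)=\max\{h(u),h(w)\}.$$
Note that $d(u,w)\le h(u,w)$.

Let $r=200$, and let $\phi$ be the probability density proportional to $(1-\xi^2)_+^r$. Let $p_\ell$ be the density of the noise matrix with entries $4^{-d(u,w)}\xi_{uw}$, where the $\xi_{uw}\sim\phi$ are independent. This density does not depend on $\theta$.

Call the noise *interior* if $|\xi_{uw}|\le1-2^{-h(u,w)}$ for all $u,w$. At most $B^{2h}$ entries have $h(u,w)=h$. Also $\int(1-\xi^2)_+^r\,d\xi\ge2/(r+1)$, and $1-\xi^2\le(3/4)^h$ whenever $|\xi|\ge1-2^{-h}$. So the noise fails to be interior with probability at most
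$$\sum_{h\ge1}B^{2h}(r+1)(3/4)^{rh}<\tfrac12 .$$

Let $\alpha_\ell=e_{\theta|\ell}$, let $\beta_\ell$ be the indicator vector of $\{u:h(u)=1\}$, and put $Z_\ell=\beta_\ell\alpha_\ell^\top$. Given $\theta$, and independently for each $\ell$, let $M_\ell$ be $Z_\ell$ plus noise conditioned to be interior. The density $f_\ell$ of $M_\ell$ depends on $\theta$ only through $\theta|\ell$. Define
$$S_{ii'}=\sum_{\ell=1}^L\big[M_\ell(i|\ell,i'|\ell)-M_\ell(i'|\ell,i|\ell)\big].$$

Suppose $i$ and $i'$ first differ at position $j$. The terms with $\ell<j$ vanish. The noise contributes at most $2\sum_{d\ge1}4^{-d}=2/3$ in absolute value. The matrices $Z_\ell$ contribute only at $\ell=j$, where they give a value in $\{-1,0,1\}$ that equals $1$ if $i'=\theta$. This proves (a).

For (b), we may assume that the algorithm is deterministic and makes exactly $T$ queries. For a query $x$, let $x^\ell_u=\sum_{i:\,i|\ell=u}x_i$. We reveal $M_\ell x^\ell$ and $M_\ell^\top x^\ell$ for every $\ell$; these determine $Sx$.

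**A potential.** Let $U_{\ell,t}$ be the Euclidean orthogonal complement of $x_1^\ell,\dots,x_t^\ell$. For $0\le j<\ell$, define
$$\|y\|_{\ell,j}^2=\sum_{u\in[B]^\ell}64^{(j-u\wedge\theta)_+}y_u^2,\qquad \Phi_\ell(j,t)=\sum_{u:\,u|j=\theta|j}\ \min_{y\in U_{\ell,t}}\|e_u-y\|_{\ell,j}^2 .$$
For $0\le j\le L$, let $\Phi(j,t)=\sum_{\ell>j}2^{j-\ell}\Phi_\ell(j,t)$. This depends only on $\theta|j$ and the first $t$ queries, and it vanishes at $t=0$.

The vectors $e_u$ appearing in $\Phi_\ell(j,t)$ are orthonormal for $\|\cdot\|_{\ell,j}$, and a query removes at most one dimension from $U_{\ell,t-1}$. By Bessel's inequality, $\Phi_\ell(j,\cdot)$ grows by at most $1$ per query. Hence
$$\Phi(j,t)\le\Phi(j,t-1)+1.\tag{1}$$

Passing from $j$ to $j+1$ multiplies squared norms by at most $64$, doubles the weights $2^{j-\ell}$, and restricts each sum over $u$ to one of $B$ parts. For fixed queries and a uniform next letter of $\theta$, this gives
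$$\mathbb E\,\Phi(j+1,t)\le\rho\,\Phi(j,t),\qquad\rho=128/B=2^{-10}.\tag{2}$$

Let $\eta=1/(2304Br)$. Call level $\ell$ *exposed* at time $t$ if $\Phi_\ell(\ell-1,t)>\eta$. An exposed level stays exposed.

**Unexposed levels.** Let $\mathcal F_{\ell,t}$ be the affine space of matrices consistent with the first $t$ answers at level $\ell$. For a density $f$ on level-$\ell$ matrices, let $[f]_t$ be its integral over $\mathcal F_{\ell,t}$ with respect to Lebesgue measure on that space. For $\sigma\in\{0,2\}$, put $p_\ell^\sigma(M)=p_\ell(M-\sigma Z_\ell)$. We claim that if level $\ell$ is unexposed at time $t$, then
$$[f_\ell]_t\le3\sqrt{[p_\ell^0]_t\,[p_\ell^2]_t}.\tag{3}$$

Drop the subscript $\ell$. Since the level is unexposed, there are vectors $\alpha',\beta'$ with $\alpha-\alpha'$ and $\beta-\beta'$ in $U_{\ell,t}$, whose $\|\cdot\|_{\ell,\ell-1}$-norms are at most $\sqrt\eta$ and $\sqrt{B\eta}$ respectively. This norm has weights $64^{h(u)-1}$, so $\alpha$ and $\beta$ have norms $1$ and $\sqrt B$. Set
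$$D=Z-(\beta-\beta')(\alpha-\alpha')^\top=\beta'\alpha^\top+\beta\alpha'^\top-\beta'\alpha'^\top .$$
As $64^{h(u,w)}\le64\cdot64^{h(u)-1}64^{h(w)-1}$, the triangle inequality yields
$$\sum_{u,w}64^{h(u,w)}D_{uw}^2\le64\big(3\sqrt{B\eta}\big)^2=\frac1{4r}.$$

Adding $\pm D$ to interior noise changes $\xi=\xi_{uw}$ by $\pm\delta$, where $\delta=4^{d(u,w)}D_{uw}$. We have $\delta^2/(1\pm\xi)^2\le64^{h(u,w)}D_{uw}^2<1$, so
$$\frac{\phi(\xi+\delta)\phi(\xi-\delta)}{\phi(\xi)^2}=\Big(1-\frac{\delta^2}{(1-\xi)^2}\Big)^r\Big(1-\frac{\delta^2}{(1+\xi)^2}\Big)^r\ge1-2r\,64^{h(u,w)}D_{uw}^2 .$$
The product of these ratios over all entries is at least $1/2$. Conditioning on interior noise costs a factor of at most $2$. Thus, for all $M$,
$$f(M)\le2\sqrt2\,\sqrt{p(M-Z+D)\,p(M-Z-D)}.$$
Integrate over $\mathcal F_{\ell,t}$ and apply Cauchy–Schwarz. The space $\mathcal F_{\ell,t}$ is invariant under translation by $Z-D$, so the two resulting integrals are $[p^0]_t$ and $[p^2]_t$. This proves (3).

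**Change of measure.** At each level, orthonormalise the queried linear functionals in order, and record each answer by the values of the new functionals. By Fubini's theorem, given $\theta$ and the past, the answers to query $t$ are independent across levels and have densities $[f_\ell]_t/[f_\ell]_{t-1}$. Whenever such a denominator vanishes, here or below, use a standard Gaussian density instead.

Fix a sequence $0=j_0\le j_1\le\dots\le j_T\le L$. Let $E$ be the event that the output is $\theta$ and that, for each $t$, the deepest exposed level at time $t$ is $j_t$ (with $0$ meaning none). Let $t_\ell$ be the last $t\in\{0,\dots,T\}$ with $j_t<\ell$.

Define laws $Q_0,Q_2$ for $\theta$ and the transcript as follows. The word $\theta$ is uniform. Under $Q_\sigma$, answer $t$ at level $\ell$ has density $[p_\ell^\sigma]_t/[p_\ell^\sigma]_{t-1}$ if $t\le t_\ell$, and its true conditional density otherwise.

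At level $\ell$, the first $t_\ell$ factors telescope, and the later factors are common to all three laws. On $E$, inequality (3) applies at time $t_\ell$ for every $\ell$. So, almost everywhere on $E$, the true density is at most $3^L$ times the geometric mean of the densities of $Q_0$ and $Q_2$. By Cauchy–Schwarz,
$$\Pr(E)\le3^L\sqrt{Q_0(E)}.\tag{4}$$

**Bounding $Q_0(E)$.** Under $Q_0$, the law of the first $t$ answers depends on $\theta$ only through $\theta|j_t$. Given that prefix and those answers, query $t+1$ is determined and the remaining letters are uniform.

Let $I_t$ indicate that, for every $1\le t'\le t$ with $j_{t'}>j_{t'-1}$, level $j_{t'}$ is exposed at time $t'$. Put $\Psi_t=I_t(1+\Phi(j_t,t))$, so that $\Psi_0=1$.

If $j_t=j_{t-1}$, then $\Psi_t\le2\Psi_{t-1}$ by (1). Otherwise $I_t=1$ implies $\Phi(j_t-1,t)>\eta/2$, and therefore
$$\Psi_t\le I_{t-1}\Big(\frac2\eta\,\Phi(j_t-1,t)+\Phi(j_t,t)\Big).$$
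Condition on $\theta|j_{t-1}$ and the first $t-1$ answers. Apply (2) repeatedly, and then (1). In both cases, with $C=1+2/(\eta\rho)$,
$$\mathbb E_{Q_0}\Psi_t\le C\rho^{\,j_t-j_{t-1}}\,\mathbb E_{Q_0}\Psi_{t-1}.$$
The output must also guess the last $L-j_T$ letters, so
$$Q_0(E)\le C^T\rho^{\,j_T}B^{-(L-j_T)}\le C^T\rho^L .$$

There are at most $2^{L+T}$ sequences $(j_t)$. By (4), the success probability is at most $(2\sqrt C)^T(3/16)^L$. This is at most $2^{-L}$ when $T\le\kappa_0L$, where $\kappa_0=1/\log_2(2\sqrt C)$. ∎

### A.2 Proof of Lemma 2

Put $\nu=1/(16s^2)$. Let $W^0$ be $W$ with the Gaussians set to zero, so that $|W-W^0|\le\nu$ entrywise. Then $|W|\le8$ entrywise, and $A$ has entries in $[0,1]$. In each row of $W$, the absolute values in the special columns sum to at most $20/3+2+1+s\nu\le10$.

Let $z$ be the indicator vector of the special strategies. For $a=(g,b,i)$,
$$(W^0z)_a=\frac1s+\mathbb 1[b=b_g]\Big(4S_g(i,\theta_g)-1+\frac{g-1}s\Big)+\mathbb 1[a=a_g]\Big(1-\frac gs\Big).$$
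This equals $0$ if $a$ is special. By Lemma 1(a), it is at least $1/s$ otherwise.

**The equilibrium.** Let $W_*$ be the special $s\times s$ submatrix of $W$. Define
$$\tilde c=(I+W_*/16)^{-1}\mathbf 1,\qquad\tilde\pi=(I-W_*/16)^{-1}\mathbf 1,$$
both extended by zeros. The two inverses have $\ell_\infty$ operator norm at most $8/3$, and $\|W_*\mathbf 1\|_\infty\le s\nu$. So $\tilde c$ and $\tilde\pi$ are entrywise within $s\nu/6=1/(96s)$ of $z$. By skew-symmetry they have the same sum $\Sigma$, and $|\Sigma-s|\le1/96$.

For special $a$, we have $(\tilde A\tilde c)_a=(\tilde A^\top\tilde\pi)_a=1$. For any other $a$,
$$(\tilde A\tilde c)_a\ge1+\frac1{16}\Big(\frac1s-s\nu\Big)-\frac{13}8\cdot\frac{s\nu}6=1+\frac1{24s},$$
and in the same way $(\tilde A^\top\tilde\pi)_a\le1-1/(24s)$.

Hence $(\tilde\pi/\Sigma,\tilde c/\Sigma)$ is a NE, and $\tilde A$ has value $1/\Sigma$. In $A$, every non-special strategy is suboptimal by at least $1/(48s\Sigma)\ge1/(50s^2)$. The special probabilities also exceed $1/(50s^2)$.

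By complementary slackness, every optimal strategy is supported on the special strategies and equalises those of the opponent. The special submatrix of $\tilde A$ is invertible, so the NE is unique.

**Approximate equilibria.** Suppose $\operatorname{gap}(\pi,c)\le1/(400s^2)$. Playing $c^*$ against $\pi$ shows that $\pi$ has mass at most $1/8$ on non-special strategies.

Let $\mu$ be the largest mass that $\pi$ gives to a stage, attained at stage $g$. Column $a_g$ of $W$ is at least $-1-1/s-\nu$ on stage $g+1$, and at least $-1/s-\nu$ elsewhere. Thus
$$\mu-\frac{\mu+1/s+\nu}{16}\le(\tilde A^\top\pi)_{a_g}\le\frac1\Sigma+\frac1{200s^2},$$
which gives $\mu\le5/(4s)$. The stages below $\lceil s/2\rceil$ therefore carry mass at most $5/8$. At least $1-1/8-5/8=1/4$ remains on the special strategies of the other stages. ∎

### A.3 Proof of Theorem 1

Take $L=\lfloor(\log_2n)/86\rfloor$. For large $n$ we have $s\le2^{L/10}$ and $sKN\le n$. To obtain exactly $n$ strategies, duplicate a fixed strategy $(1,2,i)$, which is never special. This preserves uniqueness, support size and margin. Merging duplicates simulates the feedback and preserves exploitability, so it suffices to treat $A$.

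There are at most $2sN^{10}$ Gaussian entries. For large $L$, the hypotheses of Lemma 2 thus fail with probability at most $4sN^{10}e^{-L^2/2}=o(1)$. We do not condition on them yet, and we extend the algorithm arbitrarily to feedback outside its promise.

**Probes.** A *probe* makes one left product and one right product with every module. Two probes simulate a round. Let $g_0=\lceil s/2\rceil$ and $T_0=\lfloor\kappa_0L/2\rfloor$. For small enough $\kappa$, the algorithm's $2T$ probes fit into $g_0$ *phases* of $T_0$ probes each. There are at most $sL\le K$ probes in total.

By Gram–Schmidt, we may assume that each module's left vectors $x_t$ are orthonormal, and likewise its right vectors $y_t$. Let $P_t$ and $P'_t$ project onto the orthogonal complements of the first $t$ left and right vectors. The new information about a module $M$ in probe $t$ is
$$\Pi_tM=P_{t-1}MP'_{t-1}-P_tMP'_t=x_tx_t^\top MP'_{t-1}+P_tMy_ty_t^\top .$$

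The maps $\Pi_t$ are orthogonal projections with mutually orthogonal ranges, and each is determined by earlier answers. Condition on all signals and all earlier answers. By rotational invariance, the answer of a module with signal $V$ is $\Pi_tV$ plus $\tau$ times a fresh standard Gaussian on the range of $\Pi_t$. The mean $\Pi_tV$ can be computed from $V^\top x_t$ and $Vy_t$, and
$$\|\Pi_tV\|_F\le\|V^\top x_t\|_2+\|Vy_t\|_2.\tag{5}$$

**An ideal process.** In phase $g$, omit the mean from the answers of $X_h$ for $h>g$ and of $Y_h$ for $h\ge g$.

The first $g$ phases of this process can be simulated from $b_1,\dots,b_g$, the pairs $(S_h,\theta_h)$ with $h<g$, and at most $2T_0\le\kappa_0L$ products with $S_g$. Two facts follow.

- (i) For $h>g$, both $b_h$ and $\theta_h$ are uniform and independent of these phases.
- (ii) For $h\ge g$, any randomised guess of $\theta_h$ computed from these phases is correct with probability at most $2^{-L}$. For $h=g$, this is Lemma 1(b).

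Consider a probe in phase $g$. For $X_h$ with $h>g$, fact (i) shows that the restriction of $x_t$ or $y_t$ to block $b_h$ has expected norm at most $K^{-1/2}$. Since $\|S_h\|_F\le2N$, the right side of (5) has expectation at most $4/N$.

For $Y_h$ with $h\ge g$, the right side of (5) is $|x_t(b_h,\theta_h)|+|y_t(b_{h+1})|$. The second term has expectation at most $K^{-1/2}$ by (i). For the first, sample $(b,i)$ with probability $x_t(b,i)^2$ and guess $i$. Fact (ii) gives $\mathbb E\,x_t(b_h,\theta_h)^2\le2^{-L}$.

The norms of the omitted means therefore have expected sum at most $s(5/N+2^{-L/2})\le2s2^{-L/2}$ per probe.

**Comparing the processes.** Shifting a Gaussian of covariance $\tau^2I$ by a vector $y$ changes its law by at most $\|y\|_2/\tau$ in total variation. Give the real and ideal processes the same signals, and couple their answers maximally until they first disagree. They disagree with probability at most
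$$sL\cdot2s2^{-L/2}/\tau\le2L2^{-L/20}=o(1).$$

In the ideal process, sampling from the output $\pi$ and using (ii) gives $\mathbb E\sum_{g\ge g_0}\pi_{a_g}\le s2^{-L}$. So in the real process this sum reaches $1/4$ with probability $o(1)$.

Now condition on the hypotheses of Lemma 2, which have probability $1-o(1)$. The game then lies in the required class, and the algorithm succeeds with probability $o(1)$, uniformly in $s$. For large $n$, some fixed game in the class therefore has success probability at most $1/10$. ∎

## B The Upper Bound and Deterministic Algorithms

### B.1 Proof of Theorem 2

Round each coordinate of $z^*=(\pi^*,c^*)$ up or down to a multiple of $1/R$, preserving the sums. The result $z^\circ$ is a candidate with the same supports as $z^*$.

A candidate $z'$ of any other type puts mass at least $\gamma/2$ on a strategy outside these supports. Hence $F(z^*,z')\le-\gamma^2/2$, and
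$$F(z^\circ,z')\le-\gamma^2/2+2s/R<0 .$$
So $z^\circ$ is never deleted.

Let $\mathcal P$ be the set of ordered pairs of living candidates of different types. Take any $p,p'\in\mathcal P$, possibly equal. Some member of $p$ and some member of $p'$ have different types. By skew-symmetry of $F$, playing one of these two deletes the other. Thus playing $p$ removes $p'$ from $\mathcal P$, or playing $p'$ removes $p$. Averaging over $p$ and $p'$ shows that each iteration at least halves $|\mathcal P|$ in expectation.

Initially $|\mathcal P|\le(nR)^{4s}$. By Markov's inequality, with probability at least $1-\delta$ the loop ends within $\lceil4s\log_2(nR)+\log_2(1/\delta)\rceil$ iterations of two rounds each.

The remaining type is that of $z^\circ$. A further $s$ rounds reveal its rows and columns. These determine the exploitability of every pair on those supports, so step 3 returns the NE. When $s=1$, the candidates are the pure pairs and $|\mathcal P|\le n^4$. ∎

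### B.2 Proof of Theorem 3

We build a skew-symmetric matrix $S$ and take $A_{ii'}=\frac12+S_{ii'}/(16m^2)$. Each round then amounts to two products with $S$. Let $q=2T+1$, let $x_1,\dots,x_{q-1}$ be the played strategies, and let $x_q$ be the output row strategy.

We will choose $u_0=\mathbf 1$ and vectors $u_t\perp x_1,\dots,x_t$, and set
$$S=\sum_{t=0}^{q-1}\big(u_tu_{t+1}^\top-u_{t+1}u_t^\top\big).$$
The terms with $t\ge t'$ annihilate $x_{t'}$. So $Sx_{t'}$ is determined once $u_{t'}$ is chosen, and we may choose the vectors while running the algorithm.

**Choosing the vectors.** Let $C_0=[n]$. For $1\le t<q$, take $u_t$ to be a vertex of the polytope
$$\{u:\ \operatorname{supp}u\subseteq C_{t-1},\ -m\le u_i\le1,\ u\perp\mathbf 1,x_1,\dots,x_t\},$$
which contains $0$. Let $C_t=\{i:u_t(i)=1\}$.

At a vertex, at most $t+1\le q$ coordinates in $C_{t-1}$ lie strictly between the bounds. Since $u_t$ sums to zero, at most $|C_{t-1}|/(m+1)$ coordinates equal $-m$. Hence $|C_t|\ge\frac m{m+1}|C_{t-1}|-q$. The hypothesis gives $n\ge7m^2e^{2q/m}\ge7mq\,e^{q/m}$, so
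$$|C_{q-1}|\ge ne^{-q/m}-(m+1)q\ge5q .$$

Let $P$ be the orthogonal projection onto the span of $x_1,\dots,x_q$. Its trace is at most $q$, so some $j\in C_{q-1}$ has $P_{jj}\le1/5$. Set
$$u_q=\frac{e_j-Pe_j}{1-P_{jj}}.$$
Then $u_q(j)=1$. For $i\ne j$, the inequality $P_{ij}^2\le P_{jj}(1-P_{jj})$ gives $|u_q(i)|\le1/2$.

**The resulting game.** For each $i$, the sequence $u_0(i),\dots,u_{q-1}(i)$ consists of ones, then at most one value in $[-m,1)$, then zeros. Including $u_q(i)$, its total variation is at most $2m+2$. Writing
$$S=\sum_t\big[u_t(u_{t+1}-u_t)^\top-(u_{t+1}-u_t)u_t^\top\big]$$
shows that $|S_{ii'}|\le2m(2m+2)\le8m^2$. So $A$ has entries in $[0,1]$.

Since $u_t(j)=1$ for all $t$, column $j$ telescopes to $Se_j=\mathbf 1-u_q$. This is at least $1/2$ at every $i\ne j$. By skew-symmetry, $(e_j,e_j)$ is the unique NE, with value $1/2$ and margin at least $\gamma$.

Finally, $x_q\perp u_q$ gives $x_q^\top Se_j=1$. The output therefore has exploitability at least $1/(16m^2)=2\gamma$. ∎
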